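\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{exm}{Example}
\newtheorem{prp}{Proposition}
\newtheorem{lmm}{Lemma}
\newcommand{\nrm}[1]{\lVert #1\rVert}

\begin{document}

\title{\LARGE \bf Stabilizing Acyclic Multi-Class Queuing Networks with Local Aggregate Queue Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized routing in multi-class networks usually relies on a queue or a counter for every class. We ask whether total queue lengths are enough. We consider acyclic networks with Poisson arrivals of positive rates and exponential, class-independent service times. Each server sees only the class of the job it is routing and the total queue lengths at itself and its immediate downstream neighbors. It has no memory, exchanges no messages, knows no rates, and does not control the order of service. We show that every such network has a randomized routing and holding policy that is stabilizing whenever any policy is. The time-averaged moments of the backlog remain bounded even if an adversary selects the order of service and varies the rates, provided that the rates stay uniformly positive, bounded, and strictly feasible. The policy uses holding to encode a vector of class-specific prices in a single queue length. We also show that this information pattern has a cost. In a two-hop network, every such policy with maximal throughput must use holding, and for some lightly loaded instances its backlog is exponential in the number of classes. Class-specific observation gives quadratic backlog on the same instances.
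\end{abstract}

\section{Introduction}

A control policy for a queuing network is \emph{model data-independent (MDI)} if it uses the topology and the traffic state but not the arrival and service rates. Xie and Jin \cite{xie} proposed such a policy for single-class acyclic networks, called join-the-shortest-queue with artificial spillback (JSQ-AS). A server sends jobs to its shortest downstream queue, and holds them when the downstream queue is too long. Holding carries congestion information upstream, so local decisions can attain maximal throughput. They left open the design of a decentralized MDI policy for multiple classes.

If servers can observe class-specific queue lengths and choose which class to serve, back-pressure \cite{tassiulas} provides such a policy: with class-independent service rates, a server's decision does not involve its rate. The attraction of JSQ-AS is that it needs only routing, holding, and job counts. With these means, two obstacles appear in the multi-class setting. A neighbor may be a good next hop for one class and a bad one for another, yet it shows the same count to both. Moreover, a held job blocks all the jobs behind it, including those whose routes are clear.

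In this paper, we show that neither obstacle reduces the achievable throughput. We work with acyclic Markovian networks with positive arrival rates and class-independent service rates. We call a memoryless MDI routing and holding policy \emph{local aggregate} if it uses only the class of the job being routed and the total queue lengths at the current and immediate downstream servers. We prove the following:
\begin{enumerate}
\item Every such network has one local aggregate policy that, under first-come-first-serve (FCFS), is stabilizing for all stabilizable model data (Theorem~\ref{thm_main}, part 1).
\item The same policy tolerates arbitrary sequencing and arbitrary time variation of the data, as long as the rates are bounded and the rates and spare capacity stay bounded away from zero (Theorem~\ref{thm_main}, part 2).
\item In a network with $C$ classes and $2C+2$ servers, every local aggregate policy with maximal throughput uses holding and has backlog of order at least $2^{C/2}$ for some lightly loaded data. On these data, back-pressure has mean backlog $O(C^2)$ (Theorem~\ref{thm_lower}).
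\end{enumerate}
Thus, class-specific observation is unnecessary for throughput, but it can reduce the backlog exponentially. Theorem~\ref{thm_main} is an existence result, and we give no useful bound on its constants.

Previous work on removing class-specific queues either fixes the routes or keeps class-specific information elsewhere. For fixed routes, Ji, Joo, and Shroff \cite{ji} and Bramson, D'Auria, and Walton \cite{bramson} attain maximal throughput without per-flow queues. For adaptive routing, the closest work is that of Athanasopoulou et al.\ \cite{parn}. They keep jobs in FCFS queues, but run back-pressure on per-destination counters and maintain averaged routing tables. These three works allow cycles and scheduling constraints, which we do not. Gregoire et al.\ \cite{gregoire} control traffic signals from aggregate queue lengths and observe a loss of capacity in simulations. Como, Lovisari, and Savla \cite{como} prove maximal throughput for local routing with spillback in single-commodity fluid networks. Lower bounds for dispatchers with limited memory and messaging appear in \cite{gamarnik}. To our knowledge, maximal throughput for multi-class adaptive routing from local aggregate queue lengths has not been established before.

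Our policy reads a queue length as a position in a fixed list of price vectors. A server holds only at isolated positions whose prices match those of its downstream neighbors, and accumulating jobs beyond such a position adds a congestion surcharge. The main difficulty is that a queue moves one job at a time. To reach the right prices it must pass through wrong ones, which may attract enough traffic to trap it. We overcome this by building the lists and an MDI test function together, one server at a time. Several ingredients are classical: propagation of marginal prices \cite{gallager}, exponential routing weights as in \cite{como}, signaling through the controlled state \cite{witsenhausen}, and perturbed test functions for averaging \cite{kushner}.

Section~\ref{sec_model} sets up the model, and Section~\ref{sec_criterion} gives a stability criterion. Section~\ref{sec_main} constructs and analyzes the policy. Section~\ref{sec_lower} proves the lower bound, and Section~\ref{sec_conclude} lists open questions.

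\section{Multi-class queuing network}
\label{sec_model}

There are \emph{servers} $1,\dots,N$ with unlimited buffers, and \emph{classes} $1,\dots,C$. Class $c$ has an origin, written $0$, a destination $T_c$, and a set $\mathcal N_c$ of servers that it may visit. For each $n\in\mathcal N_c\cup\{0\}$, it has a nonempty set of \emph{next hops}
\[
\mathcal A_c(n)\subseteq\{m\in\mathcal N_c:m>n\}\cup\{T_c\}.
\]
The condition $m>n$ expresses acyclicity. A class-$c$ \emph{route} is any path from $0$ to $T_c$ along next hops. Every server in $\mathcal N_c$ lies on a class-$c$ route, and every server belongs to some $\mathcal N_c$. These sets form the \emph{topology}.

\begin{exm}
\label{exm_hub}
The two-hub network has hubs $1,2$ and terminal servers $(c,1),(c,2)$ for each class $c$. A class-$c$ job visits one hub $e\in\{1,2\}$, then the terminal $(c,e)$, and then leaves.
\end{exm}

Class-$c$ jobs arrive in a Poisson stream of rate $\lambda_c>0$. Service at server $n$ is exponential with rate $\mu_n>0$ for all classes. The \emph{model data} are $\theta=(\lambda,\mu)$. The \emph{state} is $x=(x_n^c)$, where $x_n^c$ counts the class-$c$ jobs at server $n\in\mathcal N_c$. We write $x_n=\sum_cx_n^c$ and $|x|=\sum_nx_n$. The symbol $\nrm{\cdot}$ denotes the supremum norm of a vector or a function.

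\emph{Routing} selects the next hop of an arriving or discharged job. \emph{Sequencing} selects the job in service at each nonempty server. \emph{Holding} sets the discharge rate of a server to zero, as in the dynamics of \cite{xie}; it blocks every job at that server.

\begin{dfn}[Local aggregate policy]
A routing and holding policy is local aggregate if it is independent of $\theta$ and has the following form.
\begin{enumerate}
\item Whether server $n$ holds is a function of $x_n$ and of the totals $x_m$ at the servers $m\in\bigcup_c\mathcal A_c(n)$.
\item The routing probabilities at server $n$ are functions of the same totals and the class of the routed job. At the origin of class $c$, they are functions of the totals at the servers in $\mathcal A_c(0)$.
\end{enumerate}
\end{dfn}

Under FCFS, the ordered contents of the queues form a countable Markov chain. The network is \emph{stable} if its queuing process is positive Harris recurrent, and \emph{stabilizable} if some policy makes it stable. That policy may be centralized and may depend on $\theta$.

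A \emph{static flow} assigns rates $\xi_r\ge0$ to the routes so that the class-$c$ rates sum to $\lambda_c$. The \emph{slack} of the data is
\[
\varepsilon(\theta)=\max_\xi\min_n\Big(\mu_n-\sum_{r\ni n}\xi_r\Big).
\]

\begin{lmm}[{\cite[Lemma 1]{xie}}]
\label{lmm_stabilizable}
The network is stabilizable if and only if $\varepsilon(\theta)>0$.
\end{lmm}

For each $\theta$ we fix a maximizing flow $\xi(\theta)$, which is used only in the analysis. For integers $k\ge1$, let $\Theta_k$ be the set of data with all rates in $[1/k,k]$ and slack at least $1/k$. These sets increase to the set of all stabilizable data. On $\Theta_k$, the total transition rate is at most
\[
\Lambda=k(N+C).
\]

\section{Stability criterion}
\label{sec_criterion}

Fix a local aggregate policy. For a function $V$ of the state, its \emph{drift} $LV(x)$ is the sum, over the transitions $x\to x'$, of the rate times $V(x')-V(x)$. The drift depends on the data and on the classes in service. \emph{Every drift inequality or limit in this section and the next is asserted uniformly over the choice of classes in service.} A \emph{sequencing rule} or a \emph{data process} $\theta(t)$ may depend in any way on the past of the network.

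\begin{prp}
\label{prp_criterion}
Suppose that a test function $V$ has the following properties.
\begin{enumerate}
\item[(V1)] For each $k$, $LV(x)\to-\infty$ as $|x|\to\infty$, uniformly over $\theta\in\Theta_k$.
\item[(V2)] $V(x)\ge|x|/2$, and there is a constant $K$ such that a transition from $x$ changes $V$ by at most $K\log(2+|x|)$.
\end{enumerate}
Then, for all integers $k,r\ge1$, there is $K_{k,r}<\infty$ such that
\begin{equation}
\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\mathbb E|X(t)|^r\,dt\le K_{k,r}
\label{eq_moment}
\end{equation}
for every initial state, sequencing rule, and data process with values in $\Theta_k$. If, in addition, the FCFS chain can reach the empty state from every state, then it is stable for all constant stabilizable data, and all stationary moments of $|X|$ are finite.
\end{prp}

\noindent\emph{Proof.}
Let $f=(1+V)^{r+1}$. By (V2) and Taylor's formula,
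\[
Lf\le(r+1)(1+V)^r\big(LV+o(1)\big)\qquad\text{as }|x|\to\infty,
\]
uniformly over $\Theta_k$. Hence $Lf\le K_{k,r}-|x|^r$ everywhere, for a suitable constant. The function $f$ grows polynomially and the transition rates are bounded, so Dynkin's formula applies and gives \eqref{eq_moment}.

Each $x$ corresponds to finitely many states of the FCFS chain. Thus $Lf\le-1$ outside a finite set of such states, and Foster's criterion \cite{meyn} gives a finite mean time to return to that set. Reachability then gives a finite mean time to reach the empty state from every state. The stationary moments are finite by \eqref{eq_moment} and the ergodic theorem.
\hfill$\square$

\section{Decentralized control for multiple classes}
\label{sec_main}

We first define the \emph{price list} $h_n:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}^C$ of each server.
\begin{enumerate}
\item Fix a sequence of \emph{codes} $d_0=0,d_1,d_2,\dots$ that visits every point of $\mathbb Z_{\ge0}^C$, with $\nrm{d_{i+1}-d_i}\le1$ and $\nrm{d_i}\to\infty$. For example, tour the spheres $\nrm d=s$ in turn, starting and ending each tour at $(s,\dots,s)$. Note that $\nrm{d_i}\le i$.

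\item Form a sequence of \emph{entries} $(d,\pi)$, each consisting of a code and a \emph{surcharge}. \emph{Stage} $0$ is the single entry $(0,0)$. Stage $i\ge1$ consists of the entries $(d_i,\pi)$ with
\[
\pi=i^2,\ i^2-1,\ \dots,\ 1,\ 0,\ 1,\ \dots,\ (i+1)^2-1.
\]
Number all entries consecutively by $t\ge0$, and let $u_t=d+\pi\mathbf 1$ be the price vector of entry $t$. Then
\[
\nrm{u_{t+1}-u_t}\le2,\qquad\nrm{u_t}\le2t,\qquad\nrm{u_t}\to\infty.
\]

\item For server $n$, divide $\mathbb Z_{\ge0}$ into consecutive nonempty finite intervals, called \emph{plateaus}, one for each entry. Plateau $0$ is $\{0\}$. Put $h_n(z)=u_t$ for $z$ in plateau $t$.
\end{enumerate}
The plateau lengths are the only parameters left to choose. We also use the word stage for the union of the corresponding plateaus. For $i\ge1$, the first plateau of stage $i$ is its \emph{crest}, and the rest of the stage is its \emph{valley}. The \emph{floor} $b_{n,i}$ is the first point of the stage with $\pi=0$.

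Destinations have price $0$. The \emph{downstream price} $D_n$ of server $n$ is the vector with
\[
D_n^c=\min_{m\in\mathcal A_c(n)}h_m^c(x_m)
\]
if $n\in\mathcal N_c$, and $D_n^c=0$ otherwise.

\begin{dfn}[Join-the-cheapest-queue with coded spillback]
The JCQ-CS policy consists of two rules.
\begin{enumerate}
\item (Routing) A class-$c$ job leaving an origin or server $n$ goes to $m\in\mathcal A_c(n)$ with probability proportional to $\exp(-h_m^c(x_m))$.
\item (Holding) Server $n$ holds if and only if, for some $i\ge1$,
\[
x_n=b_{n,i}\qquad\text{and}\qquad\nrm{d_i-D_n}^2<\nrm{D_n}.
\]
\end{enumerate}
\end{dfn}

This policy is local aggregate. We will use two of its properties repeatedly. A server with a positive surcharge always works at its full rate. Also, since $se^{-s}\le1$, the expected price of the selected next hop exceeds the lowest available price by at most $N$.

\begin{thm}[Stability of JCQ-CS policy]
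\label{thm_main}
For every acyclic multi-class network as in Section~\ref{sec_model}, the plateau lengths can be chosen from the topology alone so that the following hold.
\begin{enumerate}
\item Under FCFS and constant positive data, the JCQ-CS policy stabilizes the network if and only if the network is stabilizable. In that case all stationary moments of the backlog are finite.
\item For all $k,r\ge1$, the bound \eqref{eq_moment} holds for every initial state, sequencing rule, and data process with values in $\Theta_k$.
\end{enumerate}
\end{thm}

Subsection~\ref{sub_example} illustrates the policy, and Subsection~\ref{sub_proof} proves the theorem.

\subsection{Numerical Example}
\label{sub_example}

Take Example~\ref{exm_hub} with $C=2$ and $\lambda_1=\lambda_2=1$. Give the hubs rate $4$, the terminals $(1,1)$ and $(2,2)$ rate $2$, and the other terminals rate $1/16$. Sending class $c$ through hub $c$ stabilizes the network. JSQ on total queue lengths sends the same fraction $f$ of both classes to hub $1$. Stability would require $f\le1/16$ and $1-f\le1/16$, so no holding rule can repair it.

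Under JCQ-CS, consider a state in which each slow terminal shows price $100$ to its class and each fast terminal shows price $0$. Then $D_1=(0,100)$ and $D_2=(100,0)$. Each hub holds at the floors whose codes are within distance $9$ of its downstream price. If both hubs are at such floors, class $c$ sees a price of at most $9$ at hub $c$ and at least $91$ at the other hub. The same two queue lengths therefore send the two classes in opposite directions.

\subsection{Proof of Theorem~\ref{thm_main}}
\label{sub_proof}

We choose the plateau lengths from upstream to downstream. Long plateaus allow the upstream servers to adapt to each price. Long crests, whose high prices repel traffic, compensate for valleys with wrong codes. Randomized routing allows a server to climb to the right floor. Throughout, constants in $O(\cdot)$ depend only on $N$ and $C$.

\subsubsection{Upstream subnetworks}

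\emph{Subnetwork $j$} consists of the origins and the servers $1,\dots,j$. It runs JCQ-CS with the prices of the remaining servers replaced by an \emph{input} $q=(q_m^c)_{m>j}$ of nonnegative integers. Let $L_j$ be its drift operator.

Let $o_m^c$ be the current rate at which class-$c$ jobs pass directly from subnetwork $j$ to server $m>j$. Let $\bar o_m^c$ be the corresponding rate under $\xi(\theta)$. The \emph{excess cost} is
\[
E_j=\sum_{m>j}\sum_cq_m^c\,(o_m^c-\bar o_m^c).
\]
On $\Theta_k$ we have $|E_j|\le\Lambda\nrm q$.

\begin{dfn}[Corrector]
Given a test function $V_j$, a bounded nonnegative function $g$ of the state of subnetwork $j$ is a $k$-corrector for $q$ if, under input $q$,
\[
L_j(V_j+g)+E_j\le\nrm q/k
\]
at every state and for every $\theta\in\Theta_k$.
\end{dfn}

The $k$-correctors for $q$ form a convex set, which contains the $k'$-correctors for every $k'\ge k$. We prove by induction that the plateau lengths of servers $1,\dots,j$ can be chosen so that the following statements hold.
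\begin{enumerate}
\item[(A$_j$)] There is a function $V_j$ of the state of subnetwork $j$ that satisfies (V2). For each $k$, its drift tends to $-\infty$ as the number of jobs grows, uniformly over $\theta\in\Theta_k$ and $\nrm q\le k$.
\item[(B$_j$)] There are a nondecreasing integer-valued function $\kappa_j$, with $0\le\kappa_j(s)\le s$ and $\kappa_j(s)\to\infty$, and a bounded nonnegative function $g_j[p]$ for each input $p$. Whenever $k=\kappa_j(\nrm p)\ge1$, the function $g_j[p]$ is a $k$-corrector for every $q$ with $\nrm{q-p}\le k$.
\end{enumerate}

Subnetwork $0$ has a single state. Take $V_0=0$ and $g_0[p]=0$. An arriving job pays on average at most $N$ above the lowest price, so $E_0\le kCN$ on $\Theta_k$. Hence we can take $\kappa_0(s)=\lfloor s^{1/3}\rfloor$ for large $s$, and $0$ otherwise.

Now assume (A$_{j-1}$) and (B$_{j-1}$), and write $V,\kappa,g[\cdot]$ for their objects. The state of subnetwork $j$ is $(y,w)$, where $y$ is the state of subnetwork $j-1$ and $w=(x_j^c)_c$. Put $z=x_j$ and $L=L_j$. Let $L'$ denote $L_{j-1}$ under the input $(h_j(z),q)$; it acts on functions of $y$.

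Let $a_c$ be the current rate of class-$c$ jobs into server $j$, let $a=\sum_ca_c$, and let $\bar a_c$ be the corresponding rate under $\xi(\theta)$. If $z$ lies on a plateau with entry $(d,\pi)$, then
\[
E_{j-1}=\sum_c(d^c+\pi)(a_c-\bar a_c)+E',
\]
where $E'$ collects the terms of $E_{j-1}$ with $m>j$.

\subsubsection{Drift on a plateau}

Suppose that $\theta\in\Theta_k$ and that $g$ is a $4k$-corrector for $(h_j(z),q)$. Since $\sum_c\bar a_c\le\mu_j-1/k$ and $\nrm{(h_j(z),q)}\le\pi+\nrm d+\nrm q$, we have
\begin{equation}
L'(V+g)+\pi(a-\mu_j)+\sum_cd^c(a_c-\bar a_c)+E'
\le-\frac{\pi}{2k}+\frac{\nrm d+\nrm q}{4k}.
\label{eq_fine}
\end{equation}
In particular,
\begin{equation}
L'(V+g)+\pi(a-\mu_j)\le-\frac{\pi}{2k}+O\big(k(\nrm d+\nrm q)\big).
\label{eq_coarse}
\end{equation}

We next join the correctors of different plateaus. Let $\gamma=(\gamma_t)_{t\ge0}$ be a sequence of bounded nonnegative functions of $y$. Put $g_0=\gamma_0$. On plateau $t\ge1$, define $g_z$ by linear interpolation in $z$, from $\gamma_{t-1}$ at the first point to $\gamma_t$ at the last. Suppose that
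\begin{equation}
\text{plateau $t$ has at least $2+\nrm{\gamma_t-\gamma_{t-1}}$ points, for each $t\ge1$.}
\label{eq_length}
\end{equation}
Then $\nrm{g_{z+1}-g_z}\le1$. Writing $\pi(z)$ for the surcharge at $z$, define
\[
\Phi(z)=\sum_{s=1}^z\pi(s),\qquad U=V(y)+g_z(y)+\Phi(z).
\]
We have $\pi(z+1)\le\pi(z)+1$, and server $j$ works whenever $\pi(z)>0$. Therefore
\begin{equation}
LU\le L'(V+g_z)+\pi(a-\mu_j)+2\Lambda.
\label{eq_U}
\end{equation}
Combining \eqref{eq_U} with (A$_{j-1}$) gives the following bound.
\begin{enumerate}
\item[($\ast$)] Fix $\gamma$, a stage, $k$, and a finite set of inputs. On that stage, for these inputs and $\theta\in\Theta_k$, we have $LU\le\beta(y)$ for a function $\beta$ that tends to $-\infty$ as $|y|\to\infty$. This function does not depend on the plateau lengths of server $j$.
\end{enumerate}

We use the sequence $\gamma^*_t=g[(u_t,0)]$. For each input $p$ of subnetwork $j$ with $P=\nrm p\ge1$, we also use
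\[
\gamma_t^p=
\begin{cases}
g[(0,p)]&\text{if }2t+2\le\kappa(P),\\
\gamma_t^*&\text{if }\kappa(\nrm{u_t})\ge2P,\\
g[(u_t,p)]&\text{otherwise.}
\end{cases}
\]
The first two cases are disjoint because $\kappa(s)\le s$. Denote the resulting functions by $g_z^*,U^*$ and $g_z^p,U^p$.

Suppose that $\kappa(P)\ge2$ and $\nrm{q-p}\le\kappa(P)$. Then (B$_{j-1}$) shows that $\gamma_t^p$ is a $\kappa(P)$-corrector for both $(u_t,q)$ and $(u_{t+1},q)$. The first case uses $\nrm{u_t},\nrm{u_{t+1}}\le2t+2$. The other two use $\nrm{u_{t+1}-u_t}\le2$, and the second also uses $\nrm q\le2P$. By convexity,
\begin{equation}
g_z^p\text{ is a $\kappa(P)$-corrector for }(h_j(z),q)\text{ for every }z.
\label{eq_valid}
\end{equation}

For fixed $p$, we have $\gamma_t^p=\gamma_t^*$ for all large $t$. For fixed $t\ge1$, we have $\gamma_t^p=\gamma_{t-1}^p$ for all but finitely many $p$. The latter fact means that finite plateau lengths can satisfy \eqref{eq_length} for $\gamma^*$ and all $\gamma^p$ simultaneously. Choose such lengths. The lengths of the valley plateaus are now final. Each crest will be lengthened to meet finitely many further requirements.

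\subsubsection{Crossing a valley}

\begin{lmm}
\label{lmm_valley}
Fix $i,k\ge1$, a function $\beta(y)$ tending to $-\infty$, and a finite set $Q$ of inputs under which server $j$ does not hold at $b_{j,i}$. Suppose that $W(y)\ge0$ satisfies
\[
L'W+a-\mu_j\le0
\]
on crest $i$, for $q\in Q$ and $\theta\in\Theta_k$. Then there is an integer $R$, independent of the crest lengths of server $j$, with the following property. If crest $i$ has more than $R$ points, there is a function $\psi(y,z)\in[0,R]$ such that:
\begin{enumerate}
\item[(i)] $\psi$ vanishes before the last $R$ points of crest $i$ and is constant beyond stage $i$;
\item[(ii)] $L\psi\le0$ outside stage $i$, for all inputs and data;
\item[(iii)] for $q\in Q$ and $\theta\in\Theta_k$, any quantity $B$ with $B\le\beta(y)$ on stage $i$ and $B\le-1$ on crest $i$ satisfies $B+L\psi\le0$ throughout stage $i$.
\end{enumerate}
\end{lmm}

\noindent\emph{Proof.}
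Let the valley be $\{v+1,\dots,v+H\}$. Put $\beta_0=\max\{1,\sup\beta\}$, and let $G\ge0$ bound $W$ on the finite set $\{\beta>0\}$. Choose $\alpha$ with $(e^\alpha-1)/k\ge\Lambda+1$, and define
\[
\Psi(s)=-\beta_0e^{\alpha(H+G-s)}\quad(s\ge0),\qquad\nu=\Psi'(0).
\]
Let $A\ge0$ bound $W$ on the finite set $\{\beta>-\Lambda\nu\}$, and put $\ell=\Lambda\nu(A+1)^2$. Extend $\Psi$ to a $C^1$ function on $\mathbb R$ whose derivative is $0$ on $(-\infty,-\ell]$ and linear on $[-\ell,0]$. Then $\Psi<0$, $0\le\Psi'\le\nu$, and $\Psi''\le\nu/\ell$ almost everywhere. Set
\[
S=z-v+\min\{W(y),A\},\qquad
\tilde\psi=\begin{cases}\Psi(S)&\text{if }z\le v+H,\\0&\text{if }z>v+H,\end{cases}
\qquad\psi=\tilde\psi-\Psi(-\ell).
\]
Take $R\ge\max\{\ell+A+2,-\Psi(-\ell)\}$. This gives $0\le\psi\le R$ and (i). Below stage $i$, no transition changes $\psi$. Beyond stage $i$, $\psi$ is at its maximum. This proves (ii).

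For (iii), there are three cases.
\begin{enumerate}
\item The point $z$ is in the valley. Server $j$ discharges at rate at least $1/k$, and a discharge multiplies $\tilde\psi$ by $e^\alpha$. Any other transition raises $\tilde\psi$ by at most $|\tilde\psi|$. Thus
\[
L\psi\le|\tilde\psi|\big(\Lambda-(e^\alpha-1)/k\big)\le-|\tilde\psi|.
\]
If $\beta(y)>0$, then $S\le H+G$ and $|\tilde\psi|\ge\beta_0$. Hence $L\psi\le-\beta(y)$ for every $y$.

\item The point $z$ is on the crest and $W(y)\le A$. Then $LS\le a-\mu_j+L'W\le0$, and the jumps of $S$ have size at most $A+1$. Taylor's formula gives
\[
L\psi\le\Psi'(S)\,LS+\frac{\Lambda\nu(A+1)^2}{2\ell}\le1.
\]

\item The point $z$ is on the crest and $W(y)>A$. A transition raises $S$ by at most $1$, so $L\psi\le\Lambda\nu\le-\beta(y)$.
\end{enumerate}
In each case $B+L\psi\le0$.
\hfill$\square$

\subsubsection{Reaching a floor}

\begin{lmm}
\label{lmm_floor}
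Fix $k$ and a finite set $Q$ of inputs, and suppose that server $j$ holds at $z=b$ under every $q\in Q$. Let $F$ be a finite set of states with $z<b$. There is a bounded function $\chi$ such that, for $q\in Q$ and $\theta\in\Theta_k$, we have $L\chi\le0$ everywhere and $L\chi\le-1$ on $F$.
\end{lmm}

\noindent\emph{Proof.}
Choose a class $c$ and an initial part $0=n_0,n_1,\dots,n_l=j$ of one of its routes. Call a server \emph{free} if its queue length is neither $0$ nor a floor. A free server always works. Floors are not adjacent to each other or to $0$, so adding one job to a server that is not free makes it free.

At a state with $z<b$, let $n_s$ be the last free server among $n_1,\dots,n_{l-1}$, with $s=0$ if there is none. We designate a transition as follows. If $s=0$, it is a class-$c$ arrival routed to $n_1$. Otherwise, it is a discharge from $n_s$. The job goes to $n_{s+1}$ if its class is $c$, and to a fixed admissible next hop otherwise. Each choice of classes in service yields one designated transition, so each state has finitely many designated successors.

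Every sequence of designated transitions reaches $z=b$. Indeed, $z$ never decreases. Jobs of other classes are never created, so by acyclicity they move only finitely often. After their last move, each step either adds a job to server $j$ or increases $s$ by one. Thus $z$ increases at least once in every $l$ steps.

By K\"onig's lemma, the set $F'$ of states with $z<b$ that can be reached in this way from $F$, including $F$ itself, is finite. Moreover, the largest number $\rho(x)$ of designated steps from $x\in F'$ to $z=b$ is finite. On $F'$, the designated transitions have rates at least some $\eta>0$, because all routing probabilities are positive and $Q$ is finite.

Put $\chi=-e^{-\alpha\rho}$ on $F'$, $\chi=-1$ on $\{z\ge b\}$, and $\chi=0$ elsewhere. The set $\{z\ge b\}$ cannot be left, and $0$ is an upper bound for $\chi$. Hence $L\chi\le0$ outside $F'$. On $F'$,
\[
L\chi\le|\chi|\big(\Lambda-\eta(e^\alpha-1)\big)\le-|\chi|
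\]
for large $\alpha$. Multiplying $\chi$ by a constant completes the proof.
\hfill$\square$

\subsubsection{Construction of the test function}

We now prove (A$_j$). Choose integers $k_i\to\infty$ so slowly that, for all $i$ from some $i_0$ on,
\[
1\le k_i\le i^{1/4},\qquad2k_i\le\nrm{d_i},\qquad
4k_i\le\min\{\kappa(\nrm{u_{t-1}}),\kappa(\nrm{u_t})\},
\]
where $t$ is the entry of crest $i$. Let $i\ge i_0$, $\nrm q\le k_i$, and $\theta\in\Theta_{k_i}$.

On crest $i$, the function $g_z^*$ is a $4k_i$-corrector for $(u_t,q)$. After increasing $i_0$, \eqref{eq_coarse} and \eqref{eq_U} give
\[
LU^*\le L'(V+g_z^*)+i^2(a-\mu_j)+2\Lambda\le-\frac{i^2}{2k_i}+O(k_ii)\le-i-1.
\]
In particular, $W=(V+\gamma_t^*)/i^2$ satisfies the drift hypothesis of Lemma~\ref{lmm_valley}. Server $j$ does not hold in stage $i$, since $\nrm{d_i-D_j}^2\ge k_i^2\ge\nrm{D_j}$.

Apply Lemma~\ref{lmm_valley} with $B=LU^*+i$, taking $\beta$ from ($\ast$) and adding $i$. It yields an integer $R_i$ and, if crest $i$ has more than $R_i$ points, a function $\psi_i^*$ such that
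\begin{equation}
L(U^*+\psi_i^*)\le-i\quad\text{on stage $i$, for }\nrm q\le k_i,\ \theta\in\Theta_{k_i}.
\label{eq_stage}
\end{equation}
Define
\[
V_j=U^*+\sum_{i\ge i_0}\psi_i^*.
\]
By part (i) of the lemma, only finitely many terms are nonzero on any bounded range of $z$.

Fix $k$, and let $\nrm q\le k$ and $\theta\in\Theta_k$. By \eqref{eq_stage} and part (ii) of the lemma, $LV_j\le-i$ on stage $i$ for all large $i$. On each of the finitely many remaining stages, ($\ast$) and the boundedness of $\psi_i^*$ give $LV_j\to-\infty$ as $|y|\to\infty$. This proves the drift assertion in (A$_j$).

For (V2), let $\Gamma_i$ be $(i+3)^2$ plus the largest $\nrm{\gamma_t^*}$ over the entries in stages $0,\dots,i+2$. Put $R_i=0$ for $i<i_0$. We require that
\begin{equation}
\text{crest $i$ is longer than its valley and has more than $e^{\Gamma_i}+e^{R_i}+R_i$ points.}
\label{eq_crest}
\end{equation}
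Then $\Phi(z)\ge z/2$, so $V_j\ge(|y|+z)/2$. For $i\ge1$, a transition from stage $i+1$ changes $g_z^*+\Phi$ by at most $\Gamma_i\le\log z$. On stages $0$ and $1$ this change is bounded. A transition changes at most two of the functions $\psi_i^*$. It can change $\psi_i^*$ only if $z+1\ge e^{R_i}$, and then by at most $R_i$. Together with (V2) for $V$, this proves (V2) for $V_j$.

\subsubsection{Construction of the correctors}

It remains to prove (B$_j$), which is vacuous for $j=N$. Fix an input $p$ whose norm $P$ exceeds a sufficiently large threshold, depending only on $N$, $C$, and $\kappa$. Put
\[
k=\big\lfloor\min\{\kappa(P)/4,\,P^{1/10}\}\big\rfloor,\qquad Q=\{q:\nrm{q-p}\le k\}.
\]
We will find one $k$-corrector for all $q\in Q$. Then (B$_j$) holds with $\kappa_j(P)=k$ above the threshold and $\kappa_j(P)=0$ below it. From now on, $q\in Q$ and $\theta\in\Theta_k$.

Let $\bar D$ be the value of $D_j$ under input $p$. Then $\nrm{\bar D}\le P$ and $\nrm{D_j-\bar D}\le k$. A class-$c$ job discharged by server $j$ pays on average at most $\bar D^c+k+N$ for its next hop. Under $\xi(\theta)$, it pays at least $\bar D^c-k$. Hence
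\[
L(\bar D\cdot w)+E_j\le\sum_c\bar D^c(a_c-\bar a_c)+E'+O(k^2).
\]
Combine this with \eqref{eq_fine}, \eqref{eq_U}, \eqref{eq_valid}, and $\nrm{d_i}\le\nrm{d_i-\bar D}+\nrm q+k$. On every stage $i$, we obtain
\begin{equation}
B:=L(U^p+\bar D\cdot w)+E_j\le-\frac\pi{2k}+\frac{\nrm q}{2k}+O\big(k\nrm{d_i-\bar D}+k^2\big).
\label{eq_B}
\end{equation}

If $\nrm{\bar D}>2k^2$, choose $I$ with $d_I=\bar D$ and put $b=b_{j,I}$. Server $j$ then holds at $b$ under every $q\in Q$, because
\[
\nrm{d_I-D_j}^2\le k^2<\nrm{\bar D}-k\le\nrm{D_j}.
\]
If $\nrm{\bar D}\le2k^2$, put $I=0$ and $b=0$.

The quantity $L(\bar D\cdot w)+E_j$ is $O(kP)$. We can therefore choose $i_1>\max\{i_0,I\}$ such that $U^p=U^*$ from stage $i_1-1$ on, and such that $k_i\ge P+k$ and $L(\bar D\cdot w)+E_j\le i$ for all $i\ge i_1$. For each $i\ge I$, we now define $\psi_i^p$ so that
\begin{equation}
B+L\psi_i^p\le\nrm q/k\quad\text{on stage }i,\qquad L\psi_i^p\le0\quad\text{elsewhere.}
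\label{eq_goal}
\end{equation}
\begin{enumerate}
\item If $i\ge i_1$, take $\psi_i^p=\psi_i^*$ and use \eqref{eq_stage}.

\item If $i<i_1$ and $\nrm{d_i-\bar D}\le P^{2/3}$, take $\psi_i^p=0$. The last term in \eqref{eq_B} is $O(kP^{2/3})$. This is at most $\nrm q/(2k)$ for large $P$, since $k^2\le P^{1/5}$.

\item Suppose that $i<i_1$ and $\nrm{d_i-\bar D}>P^{2/3}$. Both vectors are nonnegative, with $\nrm{d_i}\le i$ and $\nrm{\bar D}\le\max\{I,2k^2\}$. Since $I\le i$ and $2k^2<P^{2/3}$, it follows that
\[
P^{2/3}<\nrm{d_i-\bar D}\le i.
\]
Thus $P<i^{3/2}$ and $k\le i^{3/20}$, and $i$ is large because $P$ is. On crest $i$, the right sides of \eqref{eq_coarse} and \eqref{eq_B} are at most
\[
-\frac{i^2}{2k}+O(ki^{3/2})\le-1.
\]
Server $j$ does not hold in this stage, since holding would imply
\[
\nrm{d_i-\bar D}<k+\sqrt{P+k}\le P^{2/3}.
\]
Apply Lemma~\ref{lmm_valley} with $W=(V+\gamma_t^p)/i^2$, where $t$ is the entry of crest $i$, and with $\beta$ from ($\ast$) increased by a constant. It gives $\psi_i^p$, provided that crest $i$ has more than some number $R_{i,p}$ of points.
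\end{enumerate}
For a given $i$, the third case arises only for the finitely many $p$ with $\nrm p<i^{3/2}$. None of $R_{i,p}$, $R_i$, and $\Gamma_i$ depends on the crest lengths of server $j$. We now fix a finite length for each crest that satisfies \eqref{eq_length}, \eqref{eq_crest}, and all the requirements from the third case. The price list of server $j$ is final.

By \eqref{eq_goal}, the function
\[
Z=U^p+\bar D\cdot w+\sum_{i\ge I}\psi_i^p
\]
satisfies
\begin{equation}
LZ+E_j\le\nrm q/k
\label{eq_Z}
\end{equation}
whenever $z\ge b$. For $z<b$, ($\ast$) shows that \eqref{eq_Z} can fail only on a finite set of states, and only by a bounded amount. If $b>0$, add to $Z$ a large multiple of the function $\chi$ that Lemma~\ref{lmm_floor} gives for this set. Now \eqref{eq_Z} holds everywhere.

The difference $Z-V_j$ is the nonnegative function $\bar D\cdot w$ plus a bounded function. By (A$_j$), there is a finite set $F_1$ outside which $LV_j+E_j\le0$. Choose a constant $A$ with $Z\le V_j+A$ on $F_1$, and put
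\[
g=\min\{Z-V_j,A\}.
\]
This function is bounded. The drift of a minimum of two functions is at most the drift of the one attaining the minimum. Thus $L(V_j+g)\le LZ$ at states where $Z\le V_j+A$. Every other state lies outside $F_1$ and satisfies $L(V_j+g)\le LV_j$. In both cases $L(V_j+g)+E_j\le\nrm q/k$. Adding a constant makes $g$ nonnegative. This proves (B$_j$) and completes the induction.

Finally, (A$_N$) provides a test function with (V1) and (V2) for the whole network. The nonempty server with the largest index has downstream price $0$, so it does not hold. By repeatedly discharging a job from that server, the FCFS chain can reach the empty state from any state. Proposition~\ref{prp_criterion} now gives part 2 and the sufficiency and moment claims in part 1. Necessity follows from the definition of stabilizability.
\hfill$\square$

\section{Limits of local aggregate control}
\label{sec_lower}

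The JCQ-CS policy keeps jobs waiting in order to convey information. We show that this cannot be avoided in general.

Consider the two-hub network of Example~\ref{exm_hub}. Fix $M\ge2$ and put $\delta=1/(8C)$. For each \emph{pattern} $s\in\{1,2\}^C$, define the data $\theta_s$ as follows. All arrival rates are $1$, and both hubs have rate $MC$. The terminal $(c,s_c)$ has rate $M$, and the other terminal of class $c$ has rate $\delta$. Routing class $c$ through hub $s_c$ gives every server a utilization of at most $1/M$.

\begin{thm}[Cost of aggregate observation]
\label{thm_lower}
Suppose that a local aggregate policy stabilizes the two-hub network under FCFS for all $2^C$ data $\theta_s$. Then:
\begin{enumerate}
\item The policy uses holding at a hub.
\item For at least half of the patterns $s$, the stationary hub queue lengths satisfy
\[
\Pr\big\{\max\{X_1,X_2\}\ge\lfloor2^{(C-1)/2}\rfloor\big\}\ge\tfrac34.
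\]
\end{enumerate}
In contrast, back-pressure with class-specific observation and sequencing has stationary mean backlog at most $64MC^2$ for every $s$.
\end{thm}

\subsection{Numerical Example}

Take $C=100$ and $M=2$. The network has $202$ servers and can be run with every server idle at least half of the time. Still, any local aggregate policy that is stable for all patterns has, for half of them, a queue of more than $7\times10^{14}$ jobs most of the time. The mean backlog under back-pressure is at most $1.28\times10^6$.

\subsection{Proof of Theorem~\ref{thm_lower}}

Let $f_c(e;x_1,x_2)$ be the probability that the origin of class $c$ selects hub $e$. In a stable network, the long-run rate of entry to a route equals the rate of departure from it. Hence, in stationarity under $\theta_s$,
\begin{equation}
\mathbb E\big[1-f_c(s_c;X_1,X_2)\big]\le\delta\qquad\text{for every }c.
\label{eq_wrong}
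\end{equation}

If the hubs never hold, then $(X_1,X_2)$ is a Markov chain whose transition rates do not depend on $s$. The long-run fraction of class $1$ sent to hub $1$ is then the same for all patterns. By \eqref{eq_wrong}, it is both at most $\delta$ and at least $1-\delta$. This contradiction proves part 1.

For part 2, let $\hat s_c(x_1,x_2)$ be the more likely hub for class $c$, with ties resolved in favor of hub $1$. If $\hat s_c\ne s_c$, then $1-f_c(s_c;x_1,x_2)\ge1/2$. By \eqref{eq_wrong} and a union bound,
\[
\Pr\{\hat s(X_1,X_2)\ne s\}\le2C\delta=\tfrac14.
\]
At most $2^{C-1}$ pairs $(x_1,x_2)$ have both coordinates below $\lfloor2^{(C-1)/2}\rfloor$. So at least half of the patterns are not the value of $\hat s$ at any such pair. Part 2 holds for each of these patterns.

Under back-pressure \cite{tassiulas}, a class-$c$ arrival joins the hub with fewer class-$c$ jobs. Hub $e$ serves a class that maximizes $x_e^c-x_{(c,e)}$, and holds if the maximum is not positive. Terminals never hold. The drift of $\frac12\sum_{n,c}(x_n^c)^2$ is the sum of a term linear in the queue lengths and a term bounded by the total transition rate, which is at most $4MC$. Back-pressure minimizes the linear term.

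Compare it with the allocation that sends class $c$ to hub $s_c$, gives class $c$ the rate $\mathbf 1_{\{s_c=e\}}+\delta/2$ at hub $e$, and runs every terminal at its full rate. This allocation respects the hub capacities and gives each class-specific queue a net rate of at most $-\delta/2$. The drift under back-pressure is therefore at most $4MC-\delta|x|/2$. By Foster's criterion and Dynkin's formula, the network is stable and its mean backlog is at most $8MC/\delta=64MC^2$.
\hfill$\square$

\section{Concluding remarks}
\label{sec_conclude}

In acyclic Markovian networks with positive arrival rates and class-independent service rates, local routing and holding based on total queue lengths achieve the full stability region. One policy and one test function, both determined by the topology, cover all stabilizable data. The cost of this information pattern appears in the backlog, which must be exponential in the number of classes in the worst case.

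Three questions remain open. First, we do not know whether a backlog singly exponential in the network size is achievable at a fixed load. Second, our induction needs a common order of the servers, so it does not cover networks with cycles. Third, with unknown class-dependent service rates the surcharge would have to vary by class in unknown proportions, and we do not know whether a local aggregate policy can then attain maximal throughput.

\end{document}
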